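\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\eu}{\mathrm e}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}

\begin{document}
\title{Pausing the Plan: Horizon-Free Execution for Meta Bandits with Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

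\begin{abstract}
We study how much of the learning LP of an episodic Bayesian bandit a
feasible policy can earn. There are $n$ arms and $N$ episodes of $T$
steps. Each arm has a total budget and a cap of $L=T/X$ plays per
episode. Guha's learner gives up a fraction of about
$\sqrt{2\ln(nLN^2)/X}$ of the LP value, so its guarantee disappears as
$N$ grows.

For stationary priors we remove the logarithm by letting arms pause and
resume their programs. The loss is at most
$(1+o(1))\sqrt{LT/(2\pi)}$ per episode as $X\to\infty$, uniformly in
$N$, $n$, the budgets and the reward laws. This constant is already
optimal for one episode.

The relative loss is governed by one parameter $r$, which compares the
plan's reward rate in its last episodes with its average rate. We
retain a fraction
\[
 \rho(X,r)=\max_{0\le u\le1}
 \Bigl\{u-\frac rX\,\E\bigl(\operatorname{Poisson}(uX)-X\bigr)^+\Bigr\}
\]
up to a lower-order term when $\ln r=o(X)$, and no policy can guarantee
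more than $\rho(X,r)$. For every integer $X\ge2$, the worst-case
fraction is $r^{-1/(X-1)}$ within absolute constants. The guarantees
extend to delayed reports, with an overhead per episode that does not
depend on $N$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We give execution guarantees for episodic Bayesian bandits that do not
deteriorate with the number of episodes. In this problem, also called a
meta-bandit \citep{kveton2021,hong2022}, every episode redraws the
quality of each arm from an unknown recurring prior. An experiment made
now can therefore improve decisions many episodes later.
\citet{guha2026} (G26 hereafter) introduced a \emph{learning LP} for
this problem with caps, budgets and delays. A solution, which we call a
\emph{plan}, gives each arm a program of $N$ successive experiments.
The experiments of an episode fit into its $T$ steps only in
expectation. A feasible policy must fit them on every path.

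Suppose that there are no delays and that the caps are at most $L=T/X$.
For one episode, G26 retains a fraction
$1-(2\pi X)^{-1/2}-O(X^{-1})$ of the LP value, and shows that the
square-root term is necessary
\citep[Theorem~3.9 and Proposition~3.11]{guha2026}. For $N$ episodes,
its learner leaves enough time unused that every experiment is likely
to finish on schedule. With $\Lambda_0=\ln(nLN^2)$, the resulting
expected reward is \citep[Theorem~3.7 and its proof]{guha2026}
\begin{equation}\label{eq:old}
 V\ge\Bigl(1-\sqrt{2\Lambda_0/X}-\frac{2\Lambda_0}{3X}\Bigr)\LP_N-1.
\end{equation}
At any fixed $X$ this bound is void for large $N$. G26 proves that such
a reserve is needed if all experiments must finish on schedule
\citep[Theorem~3.8]{guha2026}. Its second learner has no reserve, but
competes with a restricted LP whose informative plays all fit into a
fixed window \citep[Theorem~3.15]{guha2026}.

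We compete with the full LP and give up the schedule. Under a
stationary prior, an experiment has the same law in whichever episode
it is run. An arm that finds no room can pause and resume later. It
then loses the last experiments of its program, and the cost depends on
how much reward the plan places there. If the plan earns $R_e$ in
episode $e$ and $F=\sum_eR_e>0$ in total, its \emph{back-loading ratio}
is
\begin{equation}\label{eq:ratio}
 \max_{1\le k\le N}\ \frac{(R_{N-k+1}+\dots+R_N)/k}{F/N}.
\end{equation}
This is at most the reciprocal of the plan's average reward per step.
For fixed arms with nonbinding budgets, the ratio of an optimal plan
tends to $1$ as $N\to\infty$ (Proposition~\ref{prop:ratio}).

Write $Z_\nu$ for a Poisson variable of mean $\nu$. For an integer
$X\ge1$ and a bound $r\ge1$ on the ratio, put
\begin{equation}\label{eq:rho}
 \rho(X,r)=\max_{0\le u\le1}\Bigl\{u-\frac rX\E(Z_{uX}-X)^+\Bigr\}.
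\end{equation}
Here $u$ is the fraction of arms kept, and each unit of overflow is
charged at $r$ times the average reward rate. For fixed $r$ we have
$1-\rho(X,r)=(\kappa(r)+o(1))/\sqrt X$, where
\begin{equation}\label{eq:kappa}
 \kappa(r)=\begin{cases}
 r/\sqrt{2\pi},&1\le r\le2,\\
 r\,\phi\bigl(\Phi^{-1}(1-1/r)\bigr),&r\ge2,
 \end{cases}
\end{equation}
and $\phi,\Phi$ are the standard normal density and distribution
function. For large $r$, $\kappa(r)\sim\sqrt{2\ln r}$.

\paragraph{The difficulty of pausing.}
Two things can go wrong. First, restarting an experiment because it ran
long favors short outcomes, and so changes the law of the arm's data.
Whether an experiment counts must be decided without its own outcomes.
Second, the LP bounds the workload only when all arms are at the same
point of their programs. If one set of arms fills the odd episodes and
another fills the even episodes, a single pause of the first set
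doubles the demand. We keep almost all arms on one common clock. A few
small random groups, each with its own clock, absorb the fluctuations.
A random group has the right expected workload wherever its clock
stands.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{Horizon-free execution.}
Any plan of ratio at most $r$ can be executed with factor
$\rho(X,r)-O\bigl((\ln(2rX)/X)^{2/3}\bigr)$
(Theorem~\ref{thm:main}). Rewards may have any law on $[0,1]$, and
budgets may bind. For every plan, whatever its ratio, the loss per
episode is at most $(1+o(1))T/\sqrt{2\pi X}$
(Corollary~\ref{cor:additive}). Thus the sharp single-episode constant
holds for all $N$.

\item \emph{Large caps.}
For every $X\ge2$, a second policy has factor $r^{-1/(X-1)}/9$
(Theorem~\ref{thm:large}). For bounded $r$ this is a constant-factor
approximation with caps up to $T/2$ and any number of episodes.

\item \emph{Lower bounds for all policies.}
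No policy can guarantee more than $\rho(X,r)$, or more than
$15r^{-1/(X-1)}$ (Theorem~\ref{thm:lower}). No positive factor is
possible at $X=1$ when $r>1$. Nor is one possible under drifting priors
(Proposition~\ref{prop:drift}).
\end{itemize}

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
Guarantee against the full LP & G26, bound \eqref{eq:old} & This paper\\
\midrule
Loss per episode & $\sqrt{2LT\ln(nLN^2)}$ & $\sqrt{LT/(2\pi)}$\\
Relative loss, fixed $r$ & $\sqrt{2\ln(nLN^2)/X}$ & $\kappa(r)/\sqrt X$\\
Factor at fixed $X\ge2$, all $N$ & none & $r^{-1/(X-1)}/9$\\
\bottomrule
\end{tabular}
\caption{Undelayed stationary arms with caps $L=T/X$. The first two
rows show leading terms, and our constants there are optimal. The last
row is optimal within an absolute constant.}\label{tab:compare}
\end{table}

Table~\ref{tab:compare} summarizes the comparison. The bound
\eqref{eq:old} also covers drifting priors and irregular report
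calendars, which ours do not. At $N=1$, the remainder $O(X^{-1})$ of
G26 is smaller than ours. We have not optimized the absolute constants.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:exec} gives
the two policies, and Section~\ref{sec:lower} the lower bounds.
Appendix~\ref{app:poisson} contains the Poisson calculations.

\subsection{Other related work}

\paragraph{Relaxations of bandit problems.}
Relaxing a shared constraint to its expectation goes back to
\citet{whittle1988}. \citet{GM13} obtain a factor $2$ for one episode.
\citet{guha2026future} thins local policies and starts one only when
its full length fits; we use the same starting rule. Finite-horizon
results for many restless arms \citep{zhang2021,gast2021} are
asymptotic in the number of arms at a fixed horizon. The ID policy
\citep{hong2024,zhang2025} serves arms in a fixed priority order and
has a square-root gap for average reward, under ergodicity assumptions.
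Our second policy also uses fixed priorities. Learning programs,
however, are transient and depend on time.

\paragraph{Rounding.}
The factor $1-\Pr(Z_X=X)=\rho(X,1)$ is familiar from posted pricing and
correlation gaps \citep{chakraborty2010,yan2011}. Sampling and then
discarding conflicting items is the basis of contention resolution
\citep{chekuri2011}. For packing programs of capacity $B$ in which each
item meets $k$ constraints, the integrality gap has order
$k^{1/\lfloor B\rfloor}$ \citep{bansal2009}. An arm program meets $N$
constraints. Pausing lets $r$ take the place of this count.

\section{Model and plans}\label{sec:model}

\subsection{Model}

We use the model of \citet[Section~2]{guha2026}. There are $n$ arms and
$N$ episodes of $T$ steps. A step is spent on one play or on waiting,
which earns nothing. Arm $i$ may be played at most $L_i$ times in an
episode and at most $B_i$ times in all. Its budget is
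\emph{nonbinding} if $B_i\ge NL_i$.

\begin{assumption}[Stationary independent arms]\label{ass:stat}
The recurring priors $P_1,\dots,P_n$ are independent, with known laws.
Given them, the qualities $\theta_i^{(e)}\sim P_i$ are independent over
arms and episodes. Given the qualities, the rewards are independent,
and those of arm $i$ in episode $e$ have a known law
$K_i(\theta_i^{(e)},\cdot)$ on $[0,1]$.
\end{assumption}

The sequence of potential rewards of one arm in one episode is a
\emph{tape}. Given $P_i$, the tapes of arm $i$ are i.i.d.

A \emph{fast} arm reports each outcome after $\delta_i<T$ steps, or at
the start of the next episode if that is sooner. It is \emph{undelayed}
if $\delta_i=1$ and \emph{buffered} otherwise. A \emph{slow} arm
reports the outcomes of episode $e$ at the start of episode $e+g_i$.
We require the lag $g_i\ge1$ to be the same in all episodes. A policy
is \emph{admissible} if it obeys the caps and budgets and acts only on
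delivered reports and its own coins. Write $V$ for its expected total
reward and $\OPT_N$ for the supremum of $V$.

\subsection{The learning LP and its ratio}

A \emph{program} for arm $i$ has $N$ \emph{stages}. Stage $e$ is a
stopping rule for playing the arm on a fresh tape. It may depend on the
program's coins and on the outcomes of earlier stages. For a fast arm
it also sees its own outcomes immediately. For a slow arm it sees only
stages $1,\dots,e-g_i$. The program obeys the cap and the budget on
every path.

A \emph{plan} consists of one program per arm, with independent coins,
such that for each $e$ the stages numbered $e$ make at most $T$ plays
in expectation. Let $R_{i,e}$ be the expected reward of stage $e$ of
arm $i$. Put $R_e=\sum_iR_{i,e}$ and $F=\sum_eR_e$; we always assume
$F>0$. The value $\LP_N$ of the learning LP is the supremum of $F$ over
plans, and it is attained for finite reward alphabets. By
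\citet[Proposition~2.8]{guha2026}, $\OPT_N\le\LP_N$. Our policies take
any plan as input, so no new optimization over programs is needed.

\begin{proposition}[The back-loading ratio]\label{prop:ratio}
\textup{(i)} The ratio \eqref{eq:ratio} lies between $1$ and
$\min\{N,NT/F\}$.
\textup{(ii)} If the ratio is at most $r$, every random variable
$D\ge0$ satisfies
\begin{equation}\label{eq:tail}
 \sum_{e=1}^NR_e\Pr(D\ge N-e+1)\le\frac{rF}N\,\E D.
\end{equation}
\textup{(iii)} Fix the arms, their caps and $T$, and let the budgets be
nonbinding. The ratio of an optimal plan tends to $1$ as $N\to\infty$.
\end{proposition}
\begin{proof}
For (i), take $k=N$, and use $R_e\le\min\{F,T\}$. The left side of
\eqref{eq:tail} is the expected sum of the last
$\min\{N,\lfloor D\rfloor\}$ terms $R_e$, which gives (ii).

For (iii), let $R^*\le T$ be the supremum of $R_e$ over all horizons,
plans and stages. Given $\eta>0$, take a plan and a stage $e_0$ with
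$R_{e_0}\ge R^*-\eta$. Follow this plan through stage $e_0$. Then
repeat stage $e_0$ in every later episode, always with the same
incoming data. By stationarity, each repetition has the same expected
reward and workload. Hence $\LP_N\ge(N-e_0)(R^*-\eta)$ for $N\ge e_0$.
The ratio of an optimal plan is at most $NR^*/\LP_N$.
\end{proof}

\subsection{Jobs and loads}

Stages of undelayed and slow arms can be run as written. For buffered
arms we use the following result.

\begin{lemma}[{Buffered execution, \citealp[Definition~3.2 and Lemma~3.4]{guha2026}}]\label{lem:buffer}
Let all fast arms have delay at most $\delta$, let $0<\epsilon\le1$,
and put $w=5(\delta+1)(1+\ln(\delta+1))/\epsilon$. Every stage of a
fast arm $i$ has an implementation that uses only delivered reports and
reproduces the stage's decisions on the same tape. If the stage makes
$\ell$ plays, the implementation makes between $\ell$ and
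$\min\{L_i,(1+\epsilon)\ell\}$ plays. Until it ends, it requests a play
at all but at most $w$ steps. Postponing its requests does not change
which plays it makes.
\end{lemma}

If no arm is buffered, set $\epsilon=w=0$. In all cases assume $w<T$,
and let $X\ge1$ be an integer such that every cap is at most
$L=(T-w)/X$. Put
\begin{equation}\label{eq:tau}
 \tau=\frac{T-w}{(1+\epsilon)T},\qquad
 \Delta=\begin{cases}
 0,&\text{if all buffered arms have nonbinding budgets},\\
 N(\epsilon T+w),&\text{otherwise}.
 \end{cases}
\end{equation}
Without buffered arms, $\tau=1$ and $\Delta=0$ for arbitrary budgets.

A \emph{job} is the implementation of one stage. Its \emph{load} is its
number of plays divided by $L$. The \emph{standalone run} of arm $i$
performs its $N$ jobs on $N$ tapes, and does not charge the extra plays
of Lemma~\ref{lem:buffer} to the budget. Let $W_{i,e}\in[0,1]$ be the
load of job $e$ in this run. Let $Y_{i,e}$ be the reward of the plays
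that stage $e$ prescribes. Standalone runs are independent across arms,
and
\begin{equation}\label{eq:means}
 \E Y_{i,e}=R_{i,e},\qquad
 \sum_i\E W_{i,e}\le\frac{(1+\epsilon)T}L=\frac X\tau .
\end{equation}

\section{From a plan to a policy that pauses}\label{sec:exec}

Assumption~\ref{ass:stat} holds throughout this section. We first show
how to run a list of jobs in one episode without biasing their data.
The two policies differ only in how they form and accept these lists.

\subsection{Accepting jobs}

In each episode, a \emph{list policy} orders some of the arms and lists
the next job of each. It \emph{accepts} an initial segment of the list,
subject to two rules.
\begin{enumerate}
\item Whether a job is accepted is determined by the policy's coins,
the history before the episode, and the loads of the jobs ahead of it.
\item A job is accepted only if those loads sum to at most $X-1$.
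\end{enumerate}
Jobs of buffered arms are released at the first step, before their
acceptance is known. Any other job is released once all jobs ahead of
it have ended, provided it is accepted. Each step goes to the first
released job that requests a play. The policy stops playing once all
accepted jobs have ended; by the first rule it recognizes this moment.

An accepted job advances its arm's program by one stage. Outcomes of
other jobs are withheld from the programs. Once an arm has made $B_i$
plays, its current job ends and all its later jobs are empty. Note that
the plays of a job never depend on the jobs behind it.

\begin{lemma}[Accepted jobs finish]\label{lem:finish}
All accepted jobs make their plays within the episode. The other jobs
make at most $w$ plays in total, all on buffered arms.
\end{lemma}
\begin{proof}
Let the episode continue until all accepted jobs end. By the second
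rule they make at most $XL=T-w$ plays. Consider a step at which none of
them plays. The first unfinished accepted job is released and makes no
request, so it belongs to a buffered arm. Hence the accepted buffered
job that ends last is also unfinished, and it too makes no request at
this step. By Lemma~\ref{lem:buffer} there are at most $w$ such steps.
Only these steps can go to jobs that are not accepted.
\end{proof}

The next lemma uses the standard device of drawing outcomes from a
stack \citep[Section~4.6]{lattimore2020}, here with whole tapes.

\begin{lemma}[Pausing preserves the programs]\label{lem:couple}
A list policy is admissible. It can be coupled with the standalone
runs, which remain independent of its scheduling coins, so that job $e$
of arm $i$ has load at most $W_{i,e}$ when accepted, and
\begin{equation}\label{eq:credit}
 V\ge\sum_{i,e}\E\bigl[Y_{i,e}\,
 \mathbf 1\{\text{job $e$ of arm $i$ is accepted by episode $N$}\}\bigr]
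 -\Delta.
\end{equation}
\end{lemma}
\begin{proof}
An arm advances by at most one stage per episode. When stage $e$ of a
slow arm is listed, its stages up to $e-g_i$ therefore ran at least
$g_i$ episodes earlier and have been reported. For a fast arm, all
earlier stages have been reported. We show each stage only the data its
program allows. Caps and budgets hold by construction, so the policy is
admissible.

Give arm $i$ its $N$ standalone tapes and an infinite supply of spare
tapes, all i.i.d.\ given $P_i$. In each episode, assign tapes to arms
in list order, with unlisted arms last. An arm whose job is accepted
receives its next standalone tape. Every other arm receives its next
spare tape. By the first rule, this choice depends only on coins and on
tapes already assigned. Given these and the recurring priors, either
candidate is a fresh tape. The assigned tapes thus have the joint law
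of Assumption~\ref{ass:stat}.

By Lemma~\ref{lem:finish}, the accepted jobs of an arm reproduce its
standalone run until its budget is spent. Afterwards they are only
shorter. Prescribed plays can be lost in this way only by a buffered
arm with a binding budget. Suppose that the accepted stages of such an
arm prescribe $\ell\le B_i$ plays, and that its other jobs make $d$
plays. It then loses at most
$((1+\epsilon)\ell+d-B_i)^+\le\epsilon\ell+d$ prescribed plays. Summed
over arms, this has expectation at most $\epsilon NT+Nw$. Each play
earns between $0$ and $1$, which proves \eqref{eq:credit}.
\end{proof}

\subsection{Execution in rounds}

\begin{algo}[Execution in rounds]\label{alg:rounds}
Let $X\ge3$. Choose $a\ge0$, $c\ge b>0$ and an integer $m\ge0$ with
$a+mb\le X$.
\begin{enumerate}
\item Independently assign each arm to group $0$ with probability
$\tau a/X$, and to each of the groups $1,\dots,m$ with probability
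$\tau b/X$. Unassigned arms are never played.
\item Run rounds $e=1,\dots,N$, starting each in a new episode. A round
lists the next job of every assigned arm, in order of group.
\item Group $0$ is always \emph{called}. Let $M_e$ be the total load of
its accepted jobs in round $e$. Group $k\ge1$ is called if
$M_e+kc\le X-2$.
\item Accept a job if its group is called and the loads ahead of it in
the current episode sum to at most $X-1$. If jobs of called groups
remain, continue the same round in the next episode with the rest of
the list. Stop after episode $N$.
\end{enumerate}
\end{algo}

The called groups form an initial segment, determined by the loads of
group $0$. Thus Algorithm~\ref{alg:rounds} is a list policy.

\begin{theorem}[Horizon-free execution]\label{thm:main}
Take a plan of value $F$ and back-loading ratio at most $r$, and put
$\Lambda=2+\ln(rX^2)$. There is an admissible policy with
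\[
 V\ge\tau\Bigl[\rho(X,r)-40\Bigl(\frac\Lambda X\Bigr)^{2/3}\Bigr]F-\Delta.
\]
Whenever the bracket is positive, the policy is
Algorithm~\ref{alg:rounds}, with $a,b,c,m$ depending only on $X$ and
$r$.
\end{theorem}

We first bound the reward for arbitrary parameters.

\begin{lemma}[Reward of the rounds]\label{lem:rounds}
For a plan of ratio at most $r$, Algorithm~\ref{alg:rounds} satisfies
\[
 V\ge\frac{\tau F}X\Bigl[(a+mb)(1-r\xi)
 -r\,\E\bigl(Z_a-X+3+(m+1)c\bigr)^+\Bigr]-\Delta,
\]
where $\xi=\E(Z_a-X+3)^++m\,\E(Z_b+1-c)^+$.
\end{lemma}
\begin{proof}
Use the coupling of Lemma~\ref{lem:couple}. Let $S_{k,e}$ be the sum of
$W_{i,e}$ over the arms of group $k$. Its terms are independent, and
\eqref{eq:means} gives $\E S_{0,e}\le a$ and $\E S_{k,e}\le b$ for
$k\ge1$. For the analysis, let the algorithm run past episode $N$ until
all $N$ rounds have ended.

\emph{Extra episodes.}
Let $Q_e$ be the total accepted load of round $e$. If the round takes
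$j\ge1$ extra episodes, each of its first $j$ episodes accepts a load
above $X-1$. Then $Q_e>j(X-1)\ge X-2+j$. So the round takes at most
$(Q_e-X+2)^+$ extra episodes.

Suppose that the round calls groups $0,\dots,K$, and that group $k$
runs stage $e_k$. Group $0$ runs stage $e$. If $K\ge1$, then
$M_e\le X-2-Kc$. Whether or not $K=0$,
\[
 (Q_e-X+2)^+\le(S_{0,e}-X+2)^++\sum_{k=1}^K(S_{k,e_k}-c)^+ .
\]
Each group runs each stage in at most one round. The total number of
extra episodes is therefore at most
\begin{equation}\label{eq:extra}
 \sum_{e=1}^N(S_{0,e}-X+2)^++\sum_{k=1}^m\sum_{e=1}^N(S_{k,e}-c)^+ .
\end{equation}
This bound no longer involves the random stages $e_k$. Also, group
$k\ge1$ is passed over in round $e$ only if $S_{0,e}>X-2-kc$.

\emph{Removing one arm.}
For an array $s=(s_{k,e})$, define
\[
 D(s)=\sum_e(s_{0,e}-X+3)^++\sum_{k\ge1}\sum_e(s_{k,e}+1-c)^+,
 \qquad
 J_k(s)=\#\{e:s_{0,e}>X-3-kc\}
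\]
for $k\ge1$, and put $J_0=0$. These functions are nondecreasing in $s$.
Let $S^{(i)}$ be the array $S$ with arm $i$ omitted, so that
$S^{(i)}\le S\le S^{(i)}+1$ in every entry. By \eqref{eq:extra}, at
least $N-D(S^{(i)})$ rounds end by episode $N$. Group $k$ is called in
all but at most $J_k(S^{(i)})$ of them. Hence, if arm $i$ is in group
$k$, its job $e$ is accepted by episode $N$ unless
\[
 D(S^{(i)})+J_k(S^{(i)})\ge N-e+1.
\]
This event is independent of the group and the standalone run of arm
$i$. Its probability can only increase when $S^{(i)}$ is replaced by
$S$. Now \eqref{eq:credit} and \eqref{eq:tail} give
\begin{equation}\label{eq:sum}
 V+\Delta\ge\frac{\tau F}X\Bigl[(a+mb)\Bigl(1-\frac rN\E D(S)\Bigr)
 -\frac{rb}N\sum_{k=1}^m\E J_k(S)\Bigr].
\end{equation}

\emph{Taking expectations.}
Lemma~\ref{lem:poisson}(i) gives $\E D(S)\le N\xi$. Suppose that
exactly $j\ge1$ indices $k\in\{1,\dots,m\}$ satisfy $S_{0,e}>X-3-kc$.
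The smallest is $m-j+1$, so
\[
 jb\le jc<S_{0,e}-X+3+(m+1)c .
\]
Summing over $e$ and using Lemma~\ref{lem:poisson}(i) again,
$b\sum_k\E J_k(S)\le N\,\E(Z_a-X+3+(m+1)c)^+$.
Substitute both bounds in \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $h=(\Lambda/X)^{1/6}$. If $h>2/5$, then $40h^4>1$ and there is
nothing to prove. Otherwise let $u$ attain the maximum in
\eqref{eq:rho}, and set
\[
 b=Xh^4,\qquad c=(1+3h)b,\qquad m=\lceil3/h\rceil,\qquad
 a=uX-3-(m+1)c.
\]
Then $b=\Lambda/h^2\ge12$, $\sqrt{b\Lambda}=hb$ and
$\sqrt{X\Lambda}=Xh^3\ge3$.

\emph{The parameters are valid.}
Lemma~\ref{lem:rho}(ii) gives
$u\ge\rho(X,r)\ge1-2\sqrt{\Lambda/X}=1-2h^3$. Moreover
$(m+1)c\le(3+2h)(1+3h)Xh^3\le9Xh^3$. Hence $a\ge X(1-12h^3)>0$. Since
$c\le2.2b$ and $m(c-b)\le(9+3h)b\le10.2b$,
\begin{equation}\label{eq:mass}
 X\ge a+mb=uX-3-c-m(c-b)\ge uX-3-12.4b.
\end{equation}

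\emph{Extra episodes are rare.}
We have $c=b+3\sqrt{b\Lambda}$ and $X-3-a\ge mb\ge3\sqrt{X\Lambda}$.
Apply Lemma~\ref{lem:poisson}(iii) with $y=b$ and with $y=X$. This
gives $\xi\le(a+mb)\eu^{-\Lambda}\le1/(rX)$, and so
$(a+mb)r\xi\le1$.

\emph{Pauses cost the Poisson overflow.}
By the choice of $a$ and Lemma~\ref{lem:poisson}(ii),
\[
 \E\bigl(Z_a-X+3+(m+1)c\bigr)^+
 =\E(Z_a-a+uX-X)^+\le\E(Z_{uX}-X)^+ .
\]
With \eqref{eq:mass}, the bracket in Lemma~\ref{lem:rounds} is
therefore at least
\[
 uX-r\,\E(Z_{uX}-X)^+-4-12.4b\ge X\bigl(\rho(X,r)-13h^4\bigr).\qedhere
\]
\end{proof}

A plan with a large ratio has a small value compared with $NT$. The
ratio therefore cancels from the additive loss.

\begin{corollary}[The single-episode constant for all $N$]\label{cor:additive}
Every plan has an admissible execution with
\[
 V\ge F-NT\Bigl[\frac1{\sqrt{2\pi X}}
 +40\Bigl(\frac{2+2\ln X}X\Bigr)^{2/3}\Bigr]-2N(\epsilon T+w).
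\]
For every $N$, the constant $1/\sqrt{2\pi}$ is optimal.
\end{corollary}
\begin{proof}
Let $r$ be the ratio of the plan, so that $rF\le NT$.
Lemma~\ref{lem:rho}(ii) gives $1-\rho(X,r)\le r/\sqrt{2\pi X}$. Also
$\Lambda\le r(2+2\ln X)$. Insert these in Theorem~\ref{thm:main}, and
bound each of $(1-\tau)F$ and $\Delta$ by $N(\epsilon T+w)$.

For each $X$, the proof of \citet[Proposition~3.11]{guha2026} gives
undelayed instances with known priors and caps $T/X$ such that
$\LP_1=(1-o(1))T$ and $\OPT_1\le(1-\Pr(Z_X=X)+o(1))T$ as $T\to\infty$.
Repeating such an instance $N$ times with nonbinding budgets multiplies
both values by $N$. Finally, $\Pr(Z_X=X)\sim(2\pi X)^{-1/2}$.
\end{proof}

With buffered arms, choosing $\epsilon$ so that $w=\epsilon T$ makes
the last term $O(\sqrt{T\delta\ln\delta})$ per episode. The plan may
use the full budgets $B_i$.

\subsection{Large caps}

When $X$ is small, loads do not concentrate. We then give every arm its
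own clock. Drawing the priorities with replacement controls the
expected load, however the clocks are aligned.

\begin{algo}[Execution by priority]\label{alg:priority}
Create positions $1,\dots,n$.
\begin{enumerate}
\item Independently, each position draws each arm with probability
$\tau/n$, and no arm with probability $1-\tau$. A position that repeats
an earlier draw is left empty.
\item In every episode, list the drawn arms in order of position.
Accept a job exactly when the loads ahead of it sum to at most $X-1$.
\end{enumerate}
\end{algo}

\begin{theorem}[Caps up to half an episode]\label{thm:large}
Let $X\ge2$, and take a plan of value $F$ and ratio at most $r$.
Algorithm~\ref{alg:priority} earns
\[
 V\ge\frac\tau9\,r^{-1/(X-1)}F-\Delta.
\]
\end{theorem}
\begin{proof}
Use the coupling of Lemma~\ref{lem:couple}. Let $\mathcal F_j$ be
generated by the draws of the positions before $j$, together with the
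priors, coins and all tapes of the arms drawn there. Let $H_{j,t}$ be
the accepted load of those positions in episode $t$. No job depends on
the jobs behind it, so $H_{j,t}$ is $\mathcal F_j$-measurable for every
$t$. A job in position $j$ is accepted exactly when $H_{j,t}\le X-1$.
Thus $\mathcal F_j$ determines the stage $e$ that an arm in position
$j$ would list in episode $t$.

Given $\mathcal F_j$, the standalone runs of the arms not yet drawn
have their original laws. By \eqref{eq:means}, the accepted load of
position $j$ in episode $t$ has conditional mean at most
$(\tau/n)\sum_i\E W_{i,e}\le X/n$. Put $v=(j-1)/n$.
Lemma~\ref{lem:poisson}(i) gives
\[
 \Pr(H_{j,t}>X-1)\le\E(Z_{vX}-X+2)^+
 \le\E\binom{Z_{vX}}{X-1}=\frac{(vX)^{X-1}}{(X-1)!}\le(\eu v)^{X-1},
\]
where the last step uses $X^X/X!\le\eu^{X-1}$. So the number $D_j$ of
episodes with $H_{j,t}>X-1$ has mean at most $N(\eu v)^{X-1}$.

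Suppose position $j$ draws arm $i$. The arm occupies this position
unless it was drawn earlier, which has probability at most $v$. If it
does, its job $e$ is accepted by episode $N$ unless $D_j\ge N-e+1$. The
event that neither exception occurs depends only on the draws and on
other arms, so it is independent of $Y_{i,e}$. By \eqref{eq:tail},
position $j$ contributes at least $(\tau F/n)\gamma(v)^+$ to the sum in
\eqref{eq:credit}, where
\[
 \gamma(v)=1-v-r(\eu v)^{X-1}.
\]
The function $\gamma$ is decreasing. With $u=r^{-1/(X-1)}/\eu$,
\[
 \frac{V+\Delta}{\tau F}\ge\int_0^1\gamma(v)^+dv\ge\int_0^u\gamma(v)\,dv
 =u\Bigl(1-\frac u2-\frac1X\Bigr)
 \ge\frac{\eu-1}{2\eu^2}\,r^{-1/(X-1)}.
\]
The last constant exceeds $1/9$.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

The ratio $r$ entered our analysis as the price of a pause. We now show
that it limits every admissible policy, including those that ignore the
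plan. Consider undelayed stationary instances with finite reward
alphabets, caps at most $T/X$, and an optimal plan of ratio at most
$r$. Let $\Gamma(X,r)$ be the infimum of $\OPT_N/\LP_N$ over these
instances, with $N$ arbitrary.

\begin{theorem}[The ratio is necessary]\label{thm:lower}
Let $X\ge1$ be an integer and $r\ge1$.
\textup{(i)} $\Gamma(X,r)\le\rho(X,r)$.
\textup{(ii)} If $X\ge2$, then $\Gamma(X,r)\le15r^{-1/(X-1)}$.
\textup{(iii)} If $r>1$, then $\Gamma(1,r)=0$.
\end{theorem}

\begin{corollary}[The gap of the learning LP]\label{cor:gap}
If $X\to\infty$ and $\ln r=o(X)$, then
\[
 1-\Gamma(X,r)=(1+o(1))\bigl(1-\rho(X,r)\bigr).
\]
For fixed $r$, this equals $(\kappa(r)+o(1))/\sqrt X$. For all $X\ge2$
and $r\ge1$, we have $1/9\le r^{1/(X-1)}\Gamma(X,r)\le15$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:main}, \ref{thm:large} and~\ref{thm:lower}
with Lemma~\ref{lem:rho}(iii) and~(iv).
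\end{proof}

\subsection{Arms that must be decoded}

In our instances, each arm has a hidden key that identifies its
profitable episodes. Learning the key takes many experiments of full
length. We enforce this by two levels of Shamir's secret sharing
\citep{shamir1979}. The fact we use is that a uniform polynomial of
degree below $k$ over a finite field takes independent uniform values
at any $k$ distinct points, and is determined by those values.

Fix $X\ge1$ and $r>1$. Let $1/p$ and $q$ be powers of $2$, and put
\[
 n=X/p-1,\qquad L=X/p^2,\qquad T=XL,\qquad A=\lceil(1-1/r)pN\rceil.
\]
All arms are undelayed, with cap $L$ and nonbinding budgets. Fix a set
$\cG\subset\mathbb F_q$ of size $pq$, and a small $\beta>0$. The arms
are independent copies of the following one.

\begin{itemize}
\item \emph{Recurring prior.} It is indexed by a uniform polynomial $f$
over $\mathbb F_q$ of degree below $A$. The \emph{key} is $s=f(0)$.
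\item \emph{Quality.} Each episode draws a uniform label
$v\in\mathbb F_q$. The draw is \emph{paying} if $v+s\in\cG$.
Independently, with probability $p$, it is a \emph{lesson}. A lesson
carries a uniform $x\ne0$ and a polynomial $\psi$ of degree below $L$,
uniform subject to $\psi(0)=f(x)$.
\item \emph{Plays.} A play emits the symbol $v$ if the draw is not a
lesson. On a lesson it emits $(v,x,y,\psi(y))$, with a fresh uniform
$y\ne0$. Its reward is a fixed injective code of the symbol in
$(0,\beta^2)$. On a paying draw, each play independently adds a bonus
$1-\beta^2$ with probability $\beta$.
\end{itemize}

A lesson is \emph{read} if it is played $L$ times. Below, $o(1)$ refers
to the iterated limit in which first $\beta\to0$, then $q\to\infty$,
then $N\to\infty$, and last $p\to0$.

\begin{lemma}[Value of the relaxation]\label{lem:lpvalue}
In these instances $\LP_N\ge(1-o(1))\beta NT/r$, and every optimal plan
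has ratio at most $r+o(1)$.
\end{lemma}
\begin{proof}
Let each arm's program play once in every episode and read its first
$A$ lessons. If the points $x$ of these lessons are distinct, and so
are the points $y$ within each, interpolation gives the key. This
happens with probability $1-o(1)$. The program then plays every later
paying draw $L$ times; otherwise it stops. The expected number of plays
per episode is at most $n(1+pL)\le T$, so this is a plan.

In each episode the draw that the program seeks appears with
probability $p$. The first $A$ of these are lessons, and the rest are
paying. So each arm exploits at least $pN-A-o(1)$ paying draws in
expectation. Since $npL=(1-o(1))T$, the value is at least
$(1-o(1))\beta NT/r$. Every plan has
$R_e\le\beta npL+\beta^2T\le(1+\beta)\beta T$, which bounds the ratio.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r>1$, and fix an admissible policy. Run it with all bonuses
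suppressed, and let $\Pi$ count its plays on paying draws in that run.
The true run agrees with this one except with probability at most
$\beta NT$. Therefore
\begin{equation}\label{eq:silent}
 V\le\beta\,\E\Pi+\beta^2(NT+N^2T^2).
\end{equation}
The rest of the proof concerns the run without bonuses. All error terms
are uniform over policies.

\emph{Closed arms.}
Call an arm \emph{open} in episode $e$ if at least $A$ of its lessons
were read before that episode, and \emph{closed} otherwise. Consider a
history after which a closed arm is played. A lesson that has not been
read has shown at most $L-1$ values of $\psi$, at nonzero points. Their
law does not depend on $f$. The lessons that have been read involve $f$
only through its values at no more than $A-1$ nonzero points. Their law
does not depend on $s$. The labels are independent of $f$. The policy's
choices and the other arms contribute a factor to the likelihood that
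does not involve $s$.

The key is therefore uniform given the history, and the play is on a
paying draw with probability $p$. Closed arms contribute at most $pNT$
to $\E\Pi$.

\emph{Open arms.}
Put $I_{i,e}=1$ if in episode $e$ arm $i$ is closed and draws a lesson,
or is open and has a paying draw. Otherwise put $I_{i,e}=0$. Given all
recurring priors, the policy's coins and the earlier episodes, the
variables $I_{1,e},\dots,I_{n,e}$ are independent
$\operatorname{Bernoulli}(p)$. Hence the whole array is i.i.d., under
every policy. For a set $C$ of arms write $I_e(C)=\sum_{i\in C}I_{i,e}$.

Let $\cO$ be the set of arms with at least $A$ lessons read by the end,
and put $U=p|\cO|/X\in[0,1]$. In episode $e$, the arms $i\in\cO$ with
$I_{i,e}=1$ receive at most $L\min\{X,I_e(\cO)\}$ plays. Over all
episodes, at least $AL|\cO|$ of these plays are made while the arm is
closed. Open arms thus contribute at most
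\begin{equation}\label{eq:open}
 L\sum_e\min\{X,I_e(\cO)\}-(1-1/r)NTU
\end{equation}
to $\Pi$.

Put $\mu_k(u)=\E\min\{k,Z_{uX}\}$. Apply the law of large numbers to
each of the $2^n$ fixed sets $C$. The law of $I_e(C)$ is within
$np^2\le Xp$ of that of $Z_{p|C|}$ in total variation
\citep{lecam1960}. So for each integer $0\le k\le X$,
\begin{equation}\label{eq:lln}
 \E\max_C\Bigl|\frac1N\sum_e\min\{k,I_e(C)\}-\mu_k(p|C|/X)\Bigr|=o(1).
\end{equation}
Write $\chi(u)=u-(r/X)\E(Z_{uX}-X)^+$, which equals
$r\mu_X(u)/X-(r-1)u$. Combining \eqref{eq:silent}--\eqref{eq:lln} with
Lemma~\ref{lem:lpvalue} gives
\begin{equation}\label{eq:final}
 \frac V{\LP_N}\le\E\chi(U)+o(1)\le\min\{\rho(X,r),\E U\}+o(1).
\end{equation}

\emph{How many arms can be opened.}
Reading $X$ lessons fills an entire episode, so its very first play
must be on a lesson. This has probability at most $p$. Consequently
\[
 A\,\E|\cO|\le\E\sum_e\min\{X-1,I_e(\cO)\}+pN.
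\]
The function $\mu_{X-1}$ is concave. By \eqref{eq:lln} and Jensen's
inequality, every limit point $u$ of $\E U$ satisfies
$(1-1/r)uX\le\mu_{X-1}(u)$. Equivalently,
\[
 r\,\E(Z_{uX}-X+1)^+\le uX.
\]
For $X=1$ this reads $ru\le u$, so $u=0$. For $X\ge2$, the left side is
at least $r\Pr(Z_{uX}=X)\ge r\eu^{-X}u^X$. Hence
$u\le(X\eu^X/r)^{1/(X-1)}\le2\eu^2r^{-1/(X-1)}$, and $2\eu^2<15$.

\emph{Conclusion.}
Apply the construction with any $r'\in(1,r)$ in place of $r$. By
Lemma~\ref{lem:lpvalue}, its optimal plans eventually have ratio at
most $r$. Use \eqref{eq:final}, the bounds on $u$, and continuity as
$r'\uparrow r$. This proves all three claims for $r>1$. For $r=1$,
claim (ii) is trivial, and claim (i) is the single-episode bound of
\citet[Proposition~3.11]{guha2026}.
\end{proof}

These instances have large alphabets and small rewards. We do not know
whether the dependence on $r$ persists for Bernoulli rewards.

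\subsection{Drifting priors}

G26 also allows each arm a random sequence of priors, one per episode,
with the sequences independent across arms. A missed experiment then
cannot be made up later, and no horizon-free factor exists.

\begin{proposition}[Stationarity is necessary]\label{prop:drift}
For every integer $X\ge1$ and $\eta>0$, there is an undelayed instance
with drifting priors and caps $T/X$ in which every optimal plan has
ratio at most $2+\eta$ and $\OPT_N\le\eta\LP_N$.
\end{proposition}
\begin{proof}
Take $N$ even and modify the construction. In the first $N/2$ episodes
no draw is paying. Lessons occur there with probability $p$ as before,
but their values $\psi(0)$ are independent and uniform. The key is the
sum of these values over the arm's lessons. The priors of these
episodes are the point masses at the resulting qualities. The last
$N/2$ episodes have no lessons, and a draw is paying when $v+s\in\cG$.

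The plan that reads every lesson and then exploits the key has value
$(1-o(1))\beta NT/2$. As in Lemma~\ref{lem:lpvalue}, optimal plans have
ratio at most $2+o(1)$.

Fix a policy, tell it in advance which draws are lessons, and use
\eqref{eq:silent}. If some lesson of an arm is not read, the arm's key
remains uniform. Such arms contribute at most $pNT$ to $\E\Pi$. Except
with probability $2^n(1-p^{X+1})^{N/2}=o(1)$, every set of $X+1$ arms
has an episode in which all of them draw lessons. Not all of these can
be read, so at most $X$ arms have every lesson read. On that event
these arms contribute at most $XpLN=pNT$ in expectation. Thus
$\E\Pi=o(1)NT$.
\end{proof}

\appendix
\section{Poisson calculations}\label{app:poisson}

The first lemma collects standard facts. Parts (i) and (ii) are
convex-order comparisons \citep{shaked2007}; G26 uses the independent
case of (i) for a single episode.

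\begin{lemma}[Poisson comparison]\label{lem:poisson}
\textup{(i)} Let $\zeta_1,\dots,\zeta_k\in[0,1]$ be adapted to a
filtration. Suppose the conditional mean of $\zeta_j$ given the past is
at most a constant $p_j$, and $\sum_jp_j\le\nu$. Then
$\E(\sum_j\zeta_j-t)^+\le\E(Z_\nu-t)^+$ for every real $t$.
\textup{(ii)} For every real $t$, $\E(Z_\nu-\nu-t)^+$ is nondecreasing
in $\nu$.
\textup{(iii)} If $0\le\nu\le y$ and $2\le\Lambda\le y/2$, then
$\E(Z_\nu-\nu-3\sqrt{y\Lambda}+1)^+\le\nu\eu^{-\Lambda}$.
\end{lemma}
\begin{proof}
(i) Let $f$ be nondecreasing and convex, and put $d=f(s+1)-f(s)\ge0$.
Then $f(s+z)\le f(s)+zd$ for $z\in[0,1]$, and the reverse inequality
holds for integers $z\ge0$. So the conditional mean of $f(s+\zeta_j)$
is at most $f(s)+p_jd\le\E f(s+Z_{p_j})$. The last expression is again
nondecreasing and convex in $s$. Replace the summands by independent
Poisson variables, from last to first.

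(ii) Increasing $\nu$ adds an independent centered variable. Apply
Jensen's inequality.

(iii) For $t\ge0$ we have
$\E(Z_\nu-t)^+\le\E[Z_\nu\mathbf 1\{Z_\nu>t\}]=\nu\Pr(Z_\nu>t-1)$.
Take $t=\nu+3\sqrt{y\Lambda}-1$. Since $\sqrt{y\Lambda}\ge2$, we have
$t-1\ge\nu+x$ for $x=2\sqrt{y\Lambda}\le\sqrt2\,y$. Bernstein's
inequality gives
$\Pr(Z_\nu\ge\nu+x)\le\exp\{-x^2/(2\nu+2x/3)\}\le\eu^{-\Lambda}$.
\end{proof}

\begin{lemma}[The factor $\rho$]\label{lem:rho}
\textup{(i)} We have $\rho(X,1)=1-\Pr(Z_X=X)$, and
\begin{equation}\label{eq:integral}
 1-\rho(X,r)=\int_0^1\min\bigl\{1,\ r\Pr(Z_{(1-y)X}\ge X)\bigr\}\,dy.
\end{equation}
\textup{(ii)}
$1-\rho(X,r)\le\min\bigl\{r/\sqrt{2\pi X},\ 2\sqrt{(1+\ln r)/X}\bigr\}$.
\textup{(iii)} For fixed $r$, $\sqrt X(1-\rho(X,r))\to\kappa(r)$.
\textup{(iv)} If $X\to\infty$, $\ln r=o(X)$ and $\Lambda=2+\ln(rX^2)$,
then $(\Lambda/X)^{2/3}=o(1-\rho(X,r))$.
\end{lemma}
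\begin{proof}
(i) The objective in \eqref{eq:rho} vanishes at $u=0$, and its
derivative $1-r\Pr(Z_{uX}\ge X)$ is decreasing. The maximum is the
integral of the positive part of this derivative, which gives
\eqref{eq:integral}. For $r=1$ it is attained at $u=1$, and
$\E(Z_X-X)^+=X\Pr(Z_X=X)$.

(ii) Stirling's bounds give
$1/(\eu\sqrt X)\le\Pr(Z_X=X)\le1/\sqrt{2\pi X}$. Taking $u=1$ proves
the first bound. Chernoff's bound gives
$\Pr(Z_{(1-y)X}\ge X)\le\eu^{X(y+\ln(1-y))}\le\eu^{-Xy^2/2}$.
Substituting $y=z/\sqrt X$ in \eqref{eq:integral},
\[
 \sqrt X(1-\rho(X,r))\le\int_0^\infty\min\{1,r\eu^{-z^2/2}\}\,dz
 \le\sqrt{2\ln r}+\sqrt{\pi/2}\le2\sqrt{1+\ln r}.
\]

(iii) After the same substitution, the central limit theorem and
dominated convergence give the limit
$\int_0^\infty\min\{1,r(1-\Phi(z))\}\,dz$. Since
$\int_t^\infty(1-\Phi(z))\,dz=\phi(t)-t(1-\Phi(t))$, this equals
\eqref{eq:kappa}.

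(iv) If $r\le\eu^2X$, then $\Lambda=O(\ln X)$, while
$1-\rho(X,r)\ge1-\rho(X,1)\ge1/(\eu\sqrt X)$. If $r>\eu^2X$, put
$y=\sqrt{\ln r/(2X)}$, which is eventually at most $1/2$. Then
\[
 r\Pr(Z_{(1-y)X}=X)=r\Pr(Z_X=X)\,\eu^{X(y+\ln(1-y))}
 \ge\frac{r\eu^{-Xy^2}}{\eu\sqrt X}=\frac{\sqrt r}{\eu\sqrt X}\ge1.
\]
The integrand in \eqref{eq:integral} is nonincreasing, so
$1-\rho(X,r)\ge y$. Here $\Lambda\le3\ln r$, and therefore
$y\ge\sqrt{\Lambda/(6X)}$. Since $\Lambda/X\to0$, the claim follows in
both cases.
\end{proof}

\end{document}
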